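# A Sharp Threshold for Joint Network Topology Inference When Almost All Nodes Are Hidden

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nodes can be hidden when $K$ related networks are inferred from stationary graph signals with unknown filters. Existing methods assume that the number $H$ of hidden nodes is much smaller than the number $O$ of observed nodes. We show that identifiability persists until $H$ is almost quadratic in $O$. We consider an observed community inside sparse random networks with generic weights and filters, where a hidden node has on average $d_0$ edges shared by all networks and $d_1$ further edges in each. The threshold is $H^\star=O^2/(d_0/K+d_1)$. Below it, the most parsimonious explanation of the observed covariances recovers the entire networks, including the number of hidden nodes and every hidden edge. Above it, even the weights of the observed subnetworks are not identifiable. Joint inference therefore multiplies the number of tolerable hidden nodes by $(d_0+d_1)/(d_0/K+d_1)$.

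## I. Introduction

Many signal processing methods take a graph as input, and this graph must often be learned from measurements at its nodes [1]. Graph stationarity is a flexible model for that task. It requires only that the signal covariance be some polynomial of a matrix representing the graph [2], [3]. When several related networks are of interest, their common structure can be exploited by inferring them together [4].

Measurements rarely cover a whole network. Navarro, Rey, Buciulea, Marques, and Segarra [5] proposed a convex program for joint inference with hidden nodes, extending the single-network method of [6]. They assume $H\ll O$ and estimate the subnetworks induced by the observed nodes. Their error bounds contain terms due to the hidden nodes, and these terms need not vanish when the covariances are known exactly. This leaves three basic questions. Do the observed covariances determine the networks? How many nodes may be hidden? How much does joint inference raise that number?

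We answer these questions for a random network model. Asymptotically, the only obstruction to identifiability is that the unknowns may outnumber the observed covariance entries. In particular, $N^{1/2+o(1)}$ observed nodes can determine a network on $N$ nodes, although almost no hidden node has an observed neighbor.

**Related work and contributions.** For Gaussian Markov random fields, sparse plus low-rank decompositions recover the observed subnetwork [7]. There the filter is known, and the low-rank structure requires $H<O$.

The filter is also known in resistor network tomography. Circular planar networks are well understood [8]. For a general prescribed topology, local recoverability is a Jacobian rank condition, which is limited by a parameter count and can fall short of it [9], [10].

In the discrete Gel'fand problem [11], a graph satisfying a geometric condition is recovered from all its eigenvalues and the boundary values of all its eigenvectors. We must first extract such data from a single covariance matrix per network. Sparse random graphs can also be recovered approximately from path measurements between few nodes [12]. To our knowledge, no sharp identifiability threshold was known for stationary signals with hidden nodes, even for $K=1$.

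Our proofs borrow several ideas. Comparing two explanations through their common tangent space comes from tensor identifiability [13]. Treating an unknown topology through generic measurements appears in rigidity theory [14]. Bounding a generic rank by degeneration is used in [10], [15]. One growth argument is a form of jigsaw percolation [16], and another resembles the propagation rule of [17].

Our contributions are as follows.

- We prove that, below an explicit threshold, the observed covariances determine the full networks and their filters.
- We prove a matching converse, which applies already to the observed subnetworks.
- We determine the asymptotic gain of joint over separate inference.

Section II fixes notation and Section III states the model. Section IV defines the recovery program, Section V presents the results, and Section VI concludes. Proofs are in the appendices.

## II. Background on graph stationarity

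**Notation.** We write $[A,B]=AB-BA$ and $x\odot y=xy^\top+yx^\top$. The relation $\lesssim$ hides constants depending only on $K$ and on a fixed $\varepsilon\in(0,1)$. "With high probability" (w.h.p.) means with probability tending to one as $O\to\infty$. A neighbor of a set of nodes is a node outside the set that is adjacent to it. Numbers are *generic* if they are algebraically independent over $\mathbb Q$, which holds outside a set of Lebesgue measure zero.

**Stationary signals.** A graph shift operator (GSO) is a symmetric matrix $S$ supported on the diagonal and the edges of a graph. A signal is stationary on $S$ if its covariance is $C=f(S)$ for a polynomial $f$, which we call the filter.

Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $S$, and let $u_i$ be the restriction of $v_i$ to the observed set $\mathcal O$. The observed block of $C$ is
$$C_{\mathcal O}=\sum_{i=1}^N f(\lambda_i)\,u_iu_i^\top .\tag{1}$$
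We write $G(z)=(zI-S)^{-1}$ for the resolvent.

## III. Identification of related networks with latent nodes

A *system* $\mathcal M$ consists of $K$ graphs on a common set of $N$ nodes containing $\mathcal O$, together with the following real parameters:

- one diagonal weight per node;
- one weight per edge of the union graph;
- $K$ filters $f_k$ of degree less than $N$.

The GSO $S^{(k)}$ carries the diagonal weights and the weights of the edges of the $k$-th graph, and $C^{(k)}=f_k(S^{(k)})$. If the union graph has $m$ edges, the number of parameters is $P(\mathcal M)=m+(K+1)N$.

Two systems are *equivalent* if
$$S'^{(k)}=\Pi^\top(aS^{(k)}+bI)\Pi,\qquad C'^{(k)}=\Pi^\top C^{(k)}\Pi\qquad\text{for all }k,$$
where $a\ne0$ and $\Pi$ is a signed permutation that is the identity on $\mathcal O$. Equivalent systems have the same observed covariances. They also have the same graphs, up to the names of the hidden nodes.

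**Problem 1.** *Given $\{C^{(k)}_{\mathcal O}\}_{k=1}^K$, recover $\mathcal M$ up to equivalence under the following assumptions.*

*(AS1) There are $O$ observed and $H$ hidden nodes. The $k$-th graph is $\mathcal F_0\cup\mathcal F_k$, where $\mathcal F_0,\dots,\mathcal F_K$ are independent random graphs with independent edges. In $\mathcal F_0$, a pair of observed nodes is an edge with probability $d_0/O$, and any other pair with probability $d_0/H$. In $\mathcal F_1,\dots,\mathcal F_K$, the parameter $d_1$ replaces $d_0$.*

*(AS2) The number $K$ is fixed, $0\le d_1\le d_0$, $\log^{30}O\le d_0=O^{o(1)}$, and $O^{1+\varepsilon}\le H\le O^3$.*

*(AS3) The weights and the filter coefficients are generic.*

Under (AS1), the observed nodes form a community. Each has about as many hidden neighbors as observed ones, so the hidden nodes are not a small perturbation. The ratio $d_1/d_0$ measures how different the networks are. Assumption (AS3) holds almost surely for parameters drawn from any density, including one supported on positive definite covariances.

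## IV. Joint graph learning as a parsimony problem

Any data can be explained with enough hidden nodes and edges. We therefore seek the explanation with the fewest parameters among those with sparse observed subnetworks:
$$\begin{aligned}\min_{\mathcal M'}\ \ &P(\mathcal M')\\ \text{s.t.}\ \ &C'^{(k)}_{\mathcal O}=C^{(k)}_{\mathcal O}\quad\text{for all }k,\\ &\text{every observed subnetwork of }\mathcal M'\text{ has maximum degree at most }D,\end{aligned}\tag{2}$$
where $D=1.2(d_0+d_1)$. The true system is feasible w.h.p. A competitor may have any number of hidden nodes and any hidden topology, and its parameters need not be generic.

The true system has $(1+o(1))H(d_0+Kd_1)/2$ parameters, while the data have $KO(O+1)/2$ entries. These counts agree asymptotically at
$$H^\star=\frac{O^2}{d_0/K+d_1}.$$

## V. Theoretical results

### A. Recovery of the entire networks

**Theorem 1.** *Assume (AS1)–(AS3) and $H\le(1-\varepsilon)H^\star$. With high probability over the graphs, and for all generic parameters, the solutions of (2) are exactly the systems equivalent to $\mathcal M$.*

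The proof is in Appendix D. It rests on a statement about first-order perturbations.

Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field generated by the parameters. A *variation* assigns a velocity in $\mathbb K$ to each parameter. It thus consists of matrices $\Delta^{(k)}=\dot S^{(k)}$ and polynomials $g_k=\dot f_k$. It is *trivial* if, for some $a$ and $b$,
$$\Delta^{(k)}=aS^{(k)}+bI,\qquad g_k(z)=-(az+b)\,\frac{df_k}{dz}\qquad\text{for all }k.$$
Trivial variations leave the covariances unchanged.

**Proposition 1.** *Under the assumptions of Theorem 1, the following holds w.h.p. Suppose that a variation has $\dot C^{(k_0)}_{\mathcal O}=xx^\top$ for some $k_0$ and $x\in\mathbb K^O$, and $\dot C^{(k)}_{\mathcal O}=0$ for $k\ne k_0$. Then $x$ is a multiple of one of the vectors $u_i$ of network $k_0$. If $x=0$, the variation is trivial.*

Proposition 1 is proved in Appendix C. We cover the hidden nodes by long paths, each containing about $\log O$ observed nodes, and let the weights between paths tend to zero. The edges joining two paths are then read from a separate block of the covariances. The condition $H\le(1-\varepsilon)H^\star$ ensures that every such block has more entries than unknowns.

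Theorem 1 follows in three steps. First, a competitor with no more parameters has the same tangent space as the true system, so (1) and Proposition 1 force it to have the same vectors $u_i$. Second, sparsity of the observed subnetworks fixes the eigenvalues. Third, we identify the hidden nodes one neighborhood at a time.

### B. Sharpness and the benefit of joint inference

**Theorem 2.** *Assume (AS1)–(AS3) and $H\ge(1+\varepsilon)H^\star$. With high probability over the graphs, the following holds for all generic parameters. Replace the observed blocks $S^{(k)}_{\mathcal O}$ by any sufficiently close symmetric matrices. Then the filters and the weights of the existing edges with a hidden endpoint can be adjusted so that every $C^{(k)}_{\mathcal O}$ is unchanged.*

The proof is in Appendix E. In particular, (2) has a continuum of inequivalent feasible points with the same graphs and the same cost as $\mathcal M$. This is stronger than the parameter count, which by itself would allow the ambiguity to be confined to the hidden part.

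Each network on its own follows our model with $K=1$. The two theorems therefore give the following.

**Corollary 1.** *Assume (AS1)–(AS3) and*
$$(1+\varepsilon)\frac{O^2}{d_0+d_1}\le H\le(1-\varepsilon)\frac{O^2}{d_0/K+d_1}.$$
*With high probability, (2) recovers all $K$ networks in full, whereas no single $C^{(k)}_{\mathcal O}$ determines even its own block $S^{(k)}_{\mathcal O}$ up to an affine map.*

The ratio of the two thresholds tends to $K$ as $d_1/d_0\to0$.

## VI. Conclusion

We located the threshold at which stationary signals cease to identify a family of sparse random networks. It is almost quadratic in the number of observed nodes, and joint inference divides the cost of each shared edge by $K$.

The results concern exact covariances, and give neither an efficient algorithm nor a sample complexity. The proofs use generic diagonals and generic filters of full order, so they do not cover Laplacians, zero-diagonal GSOs, or low-order filters. They also use the connectivity of the observed community. The threshold for observed nodes scattered in a homogeneous random graph remains open.

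## Appendix A: Structure of the random graphs

Put
$$r=\lceil\log O\rceil,\qquad \ell=r^{11},\qquad h=H/O,\qquad \rho_s=Hd_s/O^2\quad(s=0,1).$$
Then $h\gg\ell$ and $H/H^\star=\rho_0/K+\rho_1$. Unless stated otherwise, edges are those of the union graph.

Take disjoint ordered *classes* of $r$ or $r+1$ observed nodes that cover all but $o(O)$ of $\mathcal O$. A *path system* joins consecutive nodes of each class by *segments* of hidden nodes. The segments partition the hidden nodes and have prescribed sizes, as equal as possible. Each class thus yields a path with observed ends and $(1+o(1))rh$ nodes.

A *chord* is a non-path edge with both ends on one path. Two chords are *close* if the sets of nodes strictly between their ends differ in at most $\ell$ elements. Two edges between the same two paths are *close* if their endpoints are within distance $\ell$ along both paths. We need the following properties.

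- **(P1)** Each path has at most $r^3$ chords, no two of them close.
- **(P2)** Among the edges between any two paths, no three are pairwise close, and at most $\sqrt r$ have an endpoint within path distance $\ell$ of an observed node. At most $(\rho_0+o(1))r^2$ of them lie in $\mathcal F_0$, and at most $(\rho_1+o(1))r^2$ lie in each other $\mathcal F_k$.

**Lemma 1.** *Fix the classes and the edges inside $\mathcal O$.*

*(a) With probability at least $1-O^{-10}$, the graph $\mathcal F_0$ contains a path system. This remains true with $r^4$ in place of $d_0$.*

*(b) Let $H\le H^\star$. Except with probability $\lesssim r^{23}d_0^2/O$, such a system can be chosen so that (P1) and (P2) hold for the edges with a hidden endpoint.*

*(c) If, in addition, each class spans at most one edge and any two classes are joined by at most two, then w.h.p. (P1) and (P2) hold for all edges.*

**Proof.** (a) We use [18, Theorem 1.6]. Suppose that a uniformly random member $T$ of a family of sets of size at most $m$ satisfies $\Pr(F\subset T)\le\kappa^{-|F|}$ for all $F$. Then a random subset of density $c_0\kappa^{-1}\log m$ contains a member with probability tending to one as $m\to\infty$, where $c_0$ is universal.

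Place the hidden nodes in the segments uniformly at random, and let $T$ be the resulting edge set. Let $F$ be contained in some outcome and cover $v$ hidden nodes. Cut $F$ at the observed nodes into subpaths, of which $c$ have no observed end and $c'$ have two. Then
$$|F|=v-c+c',\qquad v\le2|F|,\qquad c'\le2|F|/h.$$
At most $H^c2^v$ placements of the $v$ nodes realize $F$. Hence
$$\Pr(F\subset T)\le H^c2^v(e/H)^v\le(8e^2/H)^{|F|}.$$
A random graph of density $r^4/H$ contains $r^2$ independent graphs of the required density, which proves (a).

(b) Order all possible path systems and choose the first one present. Given this choice, the other edges are conditioned on a decreasing event. By Harris's inequality [19], increasing events in these edges are no more likely than under independence. The failure of (P1) or (P2) is such an event.

Under independence, the expected number of close pairs of chords is
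$$\lesssim (O/r)(rh)^2\ell^2(d_0/H)^2=r^{23}d_0^2/O.$$
The expected number of close triples between paths is $\lesssim H^2\ell^4(d_0/H)^3=o(1/O)$.

For two given paths, the expected number of edges with an endpoint near an observed node is $\lesssim r^2\ell/h$. The expected numbers of edges in $\mathcal F_0$ and $\mathcal F_k$ are $(\rho_0+o(1))r^2$ and $(\rho_1+o(1))r^2$. A path has $\lesssim r^2$ chords on average. By Chernoff bounds, all remaining failures have superpolynomially small probability.

(c) Two edges inside $\mathcal O$ are never close. The expected number of forbidden configurations involving one such edge is $O^{1+o(1)}/H=o(1)$. ∎

**Lemma 2.** *If $H\le H^\star$, then w.h.p. the nodes can be partitioned into a core $\mathcal C\subset\mathcal O$ and a path system in $\mathcal F_0$ satisfying (P1) and (P2), with the following properties.*

*(a) The core has $(1+o(1))r^2O/d_0$ nodes and girth greater than $30$. In $\mathcal F_0$, it is connected and every observed node has at least $r^2/2$ neighbors in it.*

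*(b) In the graph induced on $\mathcal O$, the ball of radius $5$ about a prescribed node meets each class at most once.*

*(c) Each path $\sigma$ has three pairwise nonadjacent observed nodes, called anchors, which include its two ends. Each anchor has an $\mathcal F_0$-edge to a core node, called its port, which has no other edge to $\sigma$. No core node has more than ten edges to $\sigma$.*

*(d) For each path $\sigma$, its neighbors in the core lie in distinct, disjoint, $\mathcal F_0$-connected subsets of $\mathcal C$. These subsets have at least $62$ nodes, and those containing ports have at least $4|\sigma|+2$ nodes.*

**Proof.** Take a fixed set of $\lceil r^2O/d_0\rceil$ observed nodes, and delete the nodes on its cycles of length at most $30$. By first-moment bounds, w.h.p. only polylogarithmically many nodes are deleted, no observed node is adjacent to three of them, and no two observed nodes have three common observed neighbors.

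Chernoff and union bounds show that each observed node has $\lesssim r^2$ core neighbors, at least $r^2/2$ of them in $\mathcal F_0$. They also give the expansion property
$$U\subset\mathcal C,\ |U|\le|\mathcal C|/2\ \Longrightarrow\ U\text{ has at least }\min\{r^2|U|/10,\ |\mathcal C|/5\}\ \mathcal F_0\text{-neighbors in }\mathcal C.\tag{3}$$
This proves (a).

Partition the other observed nodes into classes uniformly at random. Degrees are $O^{o(1)}$, and a given node falls in a given class with probability $O^{-1+o(1)}$. First-moment bounds therefore give (b) and the hypothesis of Lemma 1(c). They also show that every ball of radius two in $\mathcal O$ meets each class at most twice. Order each class so that its internal edge, if any, avoids the anchors, and apply Lemma 1.

By Harris's inequality again, w.h.p. each path has $\lesssim r^3$ neighbors in the core. Moreover, for every path $\sigma$ and observed node $o$, at most ten edges join $\sigma\setminus\{o\}$ to core nodes equal or adjacent to $o$. Indeed, observed nodes contribute at most six such edges, and hidden nodes contribute five or more with probability $O^{-5+o(1)}$. This gives (c).

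Let $\mathcal B$ be the set of core neighbors of $\sigma$. No core node has more than ten neighbors in $\mathcal B$. By Hall's theorem, each $b\in\mathcal B$ can therefore be assigned at least $r^2/25$ private $\mathcal F_0$-neighbors in $\mathcal C\setminus\mathcal B$. Keep only $62$ of them unless $b$ is a port. These small sets occupy $\lesssim r^3$ nodes.

Now grow the three port sets one node at a time, always enlarging a smallest one. By (3), an unused neighbor exists until they reach size $|\mathcal C|/20$. Since $|\sigma|\lesssim rO/d_0$, this proves (d). ∎

## Appendix B: Algebraic lemmas

We use two elementary facts. The generic rank of a matrix is at least its rank at any specialization. Linearly independent rational functions, evaluated at independent generic points, give a matrix of full rank.

**Lemma 3.** *A generic GSO of a connected graph has algebraically independent eigenvalues, and every square submatrix of its eigenvector matrix is invertible.*

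**Proof.** The first claim follows by specializing to a diagonal matrix. Near such a matrix, label the eigenvalues by nodes. Varying only the weight of an edge $ab$ around a branch point exchanges the eigenvalues labeled $a$ and $b$ and fixes the others. By connectivity, the monodromy group is the full symmetric group.

Any set of rows has a nonzero maximal minor. Permuting the eigenvectors by monodromy shows that all its maximal minors are nonzero. ∎

For generic numbers $s_v$, put $\pi_I(z)=\prod_{v\in I}(z-s_v)$.

**Lemma 4.** *Consider at most $r^5$ distinct sets $I$, each a union of at most two intervals. Any minimal linearly dependent subfamily of $\{\pi_I\}$, or of $\{1/\pi_I\}$, has at least three members, and any two of its sets differ in at most $\ell$ elements.*

**Proof.** No two of the functions are proportional, so the subfamily has $m\ge3$ members. Normalize one coefficient of its relation to one. The other coefficients are then rational functions of the $s_v$.

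Suppose that $m$ elements $v$ belong to exactly the same nonempty proper subcollection of the sets. Some nonzero derivation $\sum c_v\,\partial/\partial s_v$, supported on these elements, annihilates the other $m-1$ coefficients. Applied to the relation, it multiplies the terms of the subcollection by the common nonzero factor $\mp\sum c_v/(z-s_v)$ and kills the other terms. This contradicts minimality.

There are at most $4m$ nonempty membership patterns. Hence any two sets differ in at most $4m^2\le\ell$ elements. ∎

**Lemma 5.** *Give each path its own generic GSO, with chord weights either generic or zero.*

*(a) Let a path with nodes $1,\dots,M$ satisfy (P1). If a symmetric matrix $\Xi$ is supported on its diagonal, edges and chords, and $[G\Xi G]_{11}=[G\Xi G]_{1M}=0$, then $\Xi=0$.*

*(b) Let two paths be joined by $\lesssim r^2$ edges $ab$, no three of them pairwise close. The functions $G_{ja}G_{bj'}$, indexed by the edges and by pairs $(j,j')$, are linearly independent in either of these cases:*

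- *(i) $j$ and $j'$ are the first nodes of the two paths;*
- *(ii) $j$ and $j'$ range over the observed nodes at path distance more than $\ell$ from all endpoints of these edges.*

**Proof.** It suffices to treat zero chord weights.

(a) For $a<b$, let $w_{a:b}$ be the product of the path weights from $a$ to $b$. Let $\chi_{(a,b)}$ be the characteristic polynomial of the block strictly between them. The cofactor formula for the inverse of a tridiagonal matrix gives
$$\frac{G_{1a}G_{bM}}{G_{1M}}=G_{ab}+\mathbf 1_{\{a<b\}}\frac{\chi_{(a,b)}}{w_{a:b}}.$$
The polynomial part of $[G\Xi G]_{1M}/G_{1M}$ is therefore $\sum_{a<b}\Xi_{ab}\chi_{(a,b)}/w_{a:b}$.

At zero path weights, $\chi_{(a,b)}=\pi_{(a,b)}$. By Lemma 4 and (P1), the constant $1$ and the polynomials of the chords are linearly independent. Thus $\Xi$ is tridiagonal.

The continued fraction of $G_{11}$ recovers the diagonal entries and the squared path weights rationally. Since $[G\Xi G]_{11}$ is the derivative of $G_{11}$ along $\Xi$, we get $\Xi=0$.

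(b) Let the path weights tend to zero. After rescaling, $G_{ja}G_{bj'}$ tends to $1/\pi_I$, where $I$ is the union of the intervals from $j$ to $a$ and from $b$ to $j'$. In both cases these sets are distinct. Two of them differ in at most $\ell$ elements only if they have the same $(j,j')$ and come from close edges. Lemma 4 now applies. ∎

At a GSO that is block diagonal over the paths, the derivative of $C^{(k)}_{jj'}$ in the weight of such an edge $e=ab$ of network $k$ is
$$J^{(k)}_e(j,j')=\sum_{\text{poles}}\operatorname{Res}\,f_k(z)\,G^{(k)}_{ja}(z)\,G^{(k)}_{bj'}(z).\tag{4}$$
The products $G_{ja}G_{bj'}$ have simple poles and vanish at infinity. In case (ii), the numbers (4) are therefore linearly independent forms in the generic filter values. Consequently, *they are algebraically independent* as $k,e,j,j'$ vary.

**Lemma 6.** *Let $S$ and $C=f(S)$ be generic on a connected graph with minimum degree at least three and girth greater than $30$. Let $\Delta$ be symmetric and supported on the diagonal and the edges. Suppose that the range of $[C,\Delta]$ lies in a plane containing $x$ and $Sx$ for some $x\ne0$. Then $\Delta\in\operatorname{span}\{I,S\}$.*

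**Proof.** The class of $\Delta$ modulo $\operatorname{span}\{I,S\}$, the vector $x$, and the plane can be taken in projective varieties, and the hypothesis is a closed condition. A counterexample for generic $f$ thus yields one for $C=S^2$. We treat that case.

The skew-symmetric matrix $B=[S^2,\Delta]$ vanishes on pairs at distance greater than three. If $B_{ab}\ne0$, then columns $a$ and $b$ span the plane, so the support of $x$ has diameter at most nine. By Lemma 3, $x$ is not an eigenvector, and after rescaling $x$ we have $B=[S,xx^\top]$. If $B=0$, replace $x$ by zero. In both cases,
$$Y=S\Delta+\Delta S-xx^\top$$
commutes with $S$ and vanishes at distance greater than nine.

Let $m$ be the largest distance at which $Y$ is nonzero. Along any path $a_0,\dots,a_{m+1}$, commutation gives
$$S_{a_0a_1}Y_{a_1a_{m+1}}=Y_{a_0a_m}S_{a_ma_{m+1}}.$$
The nonbacktracking walk on the graph is irreducible. Hence $Y$ agrees with one multiple of $S^m$ on all pairs at distance $m$. By induction, $Y$ is a polynomial in $S$ of degree $m$.

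If $m\ge3$, then $x$ would have full support, so $m\le2$. Subtracting a combination of $I$ and $S$ from $\Delta$, we obtain
$$S\Delta+\Delta S=xx^\top+cI.$$
The support of $x$ now has diameter at most two, so it lies in the closed neighborhood of one node $v$. For $b\ne v$ and distinct neighbors $a,a'$ of $b$, entry $(a,a')$ gives
$$\Delta_{ab}/S_{ab}+\Delta_{a'b}/S_{a'b}=0.$$
As $b$ has at least three neighbors, these ratios vanish. Thus $\Delta$ is diagonal, and $x$ is supported on one edge.

On an edge $ab$ disjoint from that support, we have $\Delta_{aa}+\Delta_{bb}=0$ and $2S_{aa}\Delta_{aa}=c=2S_{bb}\Delta_{bb}$. Hence $c=0$, and $\Delta$ vanishes outside the support of $x$. The edges leaving the support show that it vanishes there too. ∎

## Appendix C: Proof of Proposition 1

Call the core and the paths of Lemma 2 the *parts*. We embed $\mathbb K$ in the field of complex Puiseux series in $t$. Send the parameters to generic constants, multiplied by $t$ on the edges between anchors and their ports, and by $t^2$ on all other edges between distinct parts. Then
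$$S^{(k)}=\bar S^{(k)}+tW+(\text{terms of order }t^2),$$
where $\bar S^{(k)}$ is block diagonal with generic blocks. Each $u_i$ has a limit $\bar u_i$ supported in one part. By Lemma 3, any family of vectors $\bar u_i$ of one network with at most three from each part is linearly independent.

Label two core nodes $1$ and $2$. Subtracting a trivial variation, we may assume $\Delta_{11}=\Delta_{22}=0$, and we call such a variation *reduced*. Scale a nonzero reduced variation by a power of $t$ so that
$$\big(\Delta\text{ within parts},\ \ t^{-1}\Delta\text{ between parts},\ \ g\big)$$
has a finite nonzero limit $(\bar\Delta,\bar\Xi,\bar g)$.

The diagonal blocks of $\dot C$ then tend to the derivative of $f(\bar S)$ along $(\bar\Delta,\bar g)$. Consider two parts with eigenpairs $(\lambda_i,v_i)$ and $(\mu_l,p_l)$. Their block of $t^{-1}\dot C$ tends to the derivative $\Phi$ of
$$\sum_{i,l}\frac{f(\mu_l)-f(\lambda_i)}{\mu_l-\lambda_i}\,v_iv_i^\top W\,p_lp_l^\top\tag{5}$$
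as $(\bar S,W,f)$ moves along $(\bar\Delta,\bar\Xi,\bar g)$.

**Lemma 7.** *Suppose that $\dot C^{(k)}_{\mathcal O}=0$ for $k\ne k_0$ and $\dot C^{(k_0)}_{\mathcal O}=x\odot y$. Assume either that $y$ is a multiple of $x$, or that the direction of $x$ tends to that of a vector $\bar u_i$ of network $k_0$. Then $\bar\Delta=0$ and $\bar\Xi=0$. Moreover, each $\bar g_k$ is nonzero at no more than two eigenvalues of each part.*

**Proof.** Except in Step 2, we work in one network at a time.

*Step 1: the core.* Let $S$ and $C$ be the limiting core blocks, and let $X$ be the limit of the core block of $\dot C$. Then $X$ has rank at most one, or $X=p\odot y'$ for an eigenvector $p$ of $S$. Differentiating $[S,C]=0$ gives $[C,\bar\Delta]=[S,X]$. In both cases Lemma 6 applies.

Since the variation is reduced, $\bar\Delta$ vanishes on the core. Thus $X=\bar g(S)$. As $X$ has rank at most two, $\bar g$ is nonzero at no more than two core eigenvalues.

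*Step 2: edges between two paths.* Here $W=0$, so $\Phi^{(k)}=\sum_e\bar\Xi_eJ_e^{(k)}$. Keep only the rows and columns allowed in Lemma 5(b)(ii). By (P2), $(1-o(1))r$ of each remain. Each $\Phi^{(k)}$ has rank at most two, which is a condition of codimension $(1-o(1))r^2$.

Suppose that $m>0$ coefficients $\bar\Xi_e$ are nonzero, and that their edges occur in exactly $K'$ networks. In each of these networks, one matrix $J_e^{(k)}$ is a rational function of the others, the coefficients, and $\Phi^{(k)}$. The entries (4) are algebraically independent, so comparing transcendence degrees gives
$$m\ge(1-o(1))K'r^2.$$

If one of the $m$ edges is in $\mathcal F_0$, then $K'=K$ and $m\le(\rho_0+K\rho_1+o(1))r^2$. Otherwise $m\le K'(\rho_1+o(1))r^2$. Both bounds are at most $(1-\varepsilon+o(1))K'r^2$, a contradiction.

*Step 3: edges between a path $\sigma$ and the core.* There is a nonzero vector supported on the three anchors that annihilates $x$ and $y$. Its normalized limit $\zeta$ satisfies $\zeta^\top\Phi=0$.

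Let $G_\sigma$ and $C_\sigma$ be the limiting resolvent and covariance on $\sigma$, and let $\partial$ denote differentiation along $(\bar\Delta,\bar\Xi,\bar g)$. For a core node $b$, put
$$\beta_b(z)=\zeta^\top\partial[G_\sigma(z)W]e_b,\qquad \gamma_b(z)=\zeta^\top\partial[C_\sigma G_\sigma(z)W]e_b.$$
Multiplying (5) by $p_l$ gives $(f(\mu_l)I-C_\sigma)G_\sigma(\mu_l)Wp_l$. By Step 1, for all but at most two indices $l$,
$$\sum_b p_l(b)\,\big[f(\mu_l)\beta_b(\mu_l)-\gamma_b(\mu_l)\big]=0.\tag{6}$$

Each pair $(\beta_b,\gamma_b)$ lies in a linear space that does not depend on the core parameters:

- For a port, both functions are strictly proper with denominator $\det(zI-\bar S_\sigma)^2$. The space has dimension $4|\sigma|$.
- For any other neighbor of $\sigma$, we have $We_b=0$, and $\bar\Xi e_b$ is supported on at most ten fixed nodes of $\sigma$. The space has dimension at most $60$.
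- For every other core node, the pair is zero.

We claim that (6) has only the zero solution in these spaces, whichever two indices are omitted. This is a rank condition, so we may check it at a special core. Keep generic weights within the subsets of Lemma 2(d), and set the other core edge weights to zero.

The equations then separate according to $b$. Within each subset we have $p_l(b)\ne0$, and the pairs $(\mu_l,f(\mu_l))$ are independent and generic. At least as many equations remain as the dimension of the space. The claim follows.

Let $\alpha_i\in\mathbb C^3$ be the restriction of $v_i$ to the anchors. By Lemma 3, $\zeta^\top\alpha_i=0$ for at most two indices, which we call *exceptional*.

If $b$ is not a port, the residues of $\beta_b=0$ show that the restriction of $\bar\Xi e_b$ to $\sigma$ is a combination of the exceptional eigenvectors. It has at least two zero entries, so it vanishes by Lemma 3.

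*Step 4: the path itself.* Let $R(z)$ be the anchor block of $G_\sigma$. Let $\Lambda$ be the diagonal matrix of the ratios $\bar\Xi_e/W_e$ on the three port edges. The identities $\beta_b=0$ at the ports read
$$\zeta^\top(\partial R+R\Lambda)=0.$$
Letting $z\to\infty$ gives $\zeta^\top\Lambda=0$. Therefore $\zeta$ annihilates the symmetric matrix
$$E(z)=\partial R+R\Lambda+\Lambda R=\sum_i\left[\frac{(\partial\lambda_i)\,\alpha_i\alpha_i^\top}{(z-\lambda_i)^2}+\frac{\alpha_i\odot\psi_i}{z-\lambda_i}\right],\qquad\psi_i=\partial\alpha_i+\Lambda\alpha_i.$$
The polar parts give $\partial\lambda_i=0$ and $\psi_i=0$ for every nonexceptional $i$.

Because the anchors are pairwise nonadjacent, the first two coefficients of $E$ at infinity are diagonal. They are
$$E_1=2\Lambda=\sum_i\alpha_i\odot\psi_i,\qquad E_2=\sum_i\big[(\partial\lambda_i)\alpha_i\alpha_i^\top+\lambda_i\,\alpha_i\odot\psi_i\big].$$

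Suppose that there is exactly one exceptional index $i$. The vector $\alpha_i$ has three nonzero entries, so the off-diagonal entries of $E_1$ force $\psi_i=0$. Those of $E_2$ then force $\partial\lambda_i=0$.

Suppose that there are two, say $1$ and $2$. By Lemma 3, $\zeta$ has no zero entry, so $E_1=E_2=0$. The first equation gives $\psi_1=\omega\alpha_2$ and $\psi_2=-\omega\alpha_1$ for some $\omega$. The second gives $\omega=\partial\lambda_1=\partial\lambda_2=0$.

Thus $E=0$ in all cases, so $\Lambda=0$ and $\partial R=0$. Lemma 5(a) gives $\bar\Delta=0$ on $\sigma$. Finally, $\gamma_b=0$ at a port shows that $\bar g(\lambda_i)=0$ for every nonexceptional $i$. ∎

We can now prove the proposition. Take a nonzero reduced variation as in its statement. By Lemma 7, the limit of $\dot C^{(k)}_{\mathcal O}$ is
$$\sum_i\bar g_k(\bar\lambda_i)\,\bar u_i\bar u_i^\top,$$
and the vectors that occur with nonzero coefficients are linearly independent. Since $\bar g\neq0$, we have $x\ne0$. Since the limit has rank at most one, exactly one term $i$ occurs, and it belongs to network $k_0$.

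Put $c=g_{k_0}(\lambda_i)$. Subtract the variation that changes only the filter value $f_{k_0}(\lambda_i)$, at rate $c$. The remainder has
$$\dot C^{(k_0)}_{\mathcal O}=xx^\top-c\,u_iu_i^\top=\tfrac12(x+\sqrt c\,u_i)\odot(x-\sqrt c\,u_i).$$
Choose the square root so that the first factor tends to a nonzero multiple of $\bar u_i$.

If the remainder is nonzero, rescale it and apply Lemma 7 again. We obtain
$$\sum_{l\ne i}c_l\,\bar u_l\bar u_l^\top=\bar u_i\odot\bar y,$$
where some $c_l$ is nonzero and at most two are nonzero in each part. The vectors $\bar u_l$ that occur are independent modulo $\bar u_i$, so this is impossible. Hence the remainder is zero and $xx^\top=c\,u_iu_i^\top$. ∎

## Appendix D: Proof of Theorem 1

Let $\mathcal M'$ be feasible for (2), with $P(\mathcal M')\le P(\mathcal M)=:P$. We show that it is equivalent to $\mathcal M$.

**Step 1: a common field.** By Proposition 1 and the Jacobian criterion, the data together with $S_{11}$ and $S_{22}$ have transcendence degree $P$. In particular, the GSOs of $\mathcal M'$ are not all scalar. After an affine change of those GSOs, two of its weights therefore equal $S_{11}$ and $S_{22}$.

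The parameters of $\mathcal M'$ now generate a field containing the data, $S_{11}$, and $S_{22}$. There are at most $P$ of them. Hence there are exactly $P$, and they form a transcendence basis of $\mathbb K$.

Every variation of $\mathcal M'$ thus defines a derivation of $\mathbb K$. Applying this derivation to the true parameters gives a variation of $\mathcal M$ with the same effect on the data.

**Step 2: observed eigenvectors.** Fix a network and omit its index. The matrix $S'$ has simple spectrum. Varying its $i$-th filter value changes its observed covariance by $u_i'u_i'^\top$ and leaves the others fixed. By Proposition 1, $u_i'$ is a multiple of some $u_l$.

The matrices $u_i'u_i'^\top$ are linearly independent, because a derivation that kills the data, $S_{11}$, and $S_{22}$ is zero. The same holds for the matrices $u_lu_l^\top$. Both families sum to the identity. Hence $N'=N$ and, after reordering and changing signs, $u_i'=u_i$. By (1), the filter values agree too.

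Let $V$ and $V'$ be the eigenvector matrices, and put $Q=VV'^\top$. Then $Q$ is orthogonal, is the identity on $\mathcal O$, and satisfies
$$QC'Q^\top=C,\qquad QS'Q^\top=\varphi(S)$$
for some function $\varphi$ on the spectrum of $S$.

**Step 3: eigenvalues.** Call a pair of distinct observed nodes *free* if it is an edge of neither $S$ nor $S'$. Each node belongs to at most $2D$ pairs that are not free, and $\varphi(S)$ vanishes on the free pairs.

Call a connected node set $T$ *resolved* if the only functions $\psi$ for which $\psi(S_T)$ vanishes on the free pairs in $T$ are affine. Equivalently, these linear conditions on the values of $\psi$ have rank $|T|-2$. The two ends of an edge form a resolved set. We use the following extension rule.

*Let $T$ be resolved, and let $U$ be a disjoint connected set with exactly one observed node $j$. If $j$ has a neighbor $b\in T$ and forms at least $|U|$ free pairs with nodes of $T$, then $T\cup U$ is resolved.*

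To prove the rule, give $jb$ weight $t$ and give the other edges between $T$ and $U$ weight zero. Let $(\lambda_i,v_i)$ be the eigenpairs of $S_U$. As $t\to0$, the equation of a free pair $jl$, divided by $t$, has coefficient
$$v_i(j)^2\,[G_T(\lambda_i)]_{bl}$$
at $\psi(\lambda_i)$. By Lemma 3, the functions $[G_T]_{bl}$ are linearly independent, the $\lambda_i$ are independent and generic, and $v_i(j)\ne0$. These equations therefore add $|U|$ to the rank, which proves the rule.

W.h.p., every set of $m\le5$ observed nodes has at least $(m-o(1))(d_0+d_1)$ observed neighbors. Start from the node $o$ of Lemma 2(b). Some node at distance two forms a free pair with $o$, which gives a resolved set of three nodes. Add two more nodes that are free with $o$, and then all observed neighbors of these five nodes that are free with $o$.

The resulting set is resolved, has more than $2D$ nodes, and lies within distance five of $o$. Next, add the remaining core nodes one at a time.

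By Lemma 2(b), every segment has an end that has not yet been added. Assign the segment to that end. Each remaining observed node, together with its assigned segments, forms a set $U$ with $|U|\le3h\le|\mathcal C|-2D$, and that node has a neighbor in the core. The rule adds all these sets. Hence $\varphi$ is affine:
$$QS'Q^\top=\tilde S:=aS+bI,\qquad a\neq0.$$

**Step 4: hidden nodes.** Call a node $j$ *identified* if $Qe_{j'}=\pm e_j$ for some $j'$. Every observed node is identified. For a derivation $\partial$ of $\mathbb K$, put $\Omega=(\partial Q)Q^\top$. This matrix is skew-symmetric and vanishes on the rows of identified nodes. Moreover,
$$a[\Omega,S]=\partial\tilde S-Q(\partial S')Q^\top,\tag{7}$$
where $\partial\tilde S$ is supported on the diagonal and the true edges.

Call $j$ *good* if the following two conditions hold.

- Its hidden neighbors are pairwise nonadjacent.
- After deleting $j$, the graph $\mathcal F_0$ has a spanning path system that satisfies the hypotheses of Lemma 5(a) and 5(b)(i). Here we ignore the edges inside $\mathcal O$, and we count all pairs of hidden neighbors of $j$ as additional edges.

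*Claim: if a good node $j$ is identified, then so are its neighbors.*

We first show that $\Omega=0$ whenever $[\Omega,S]$, outside row and column $j$, is supported on the diagonal, the edges, and the additional edges. Delete node $j$ and put $\Xi=[\Omega,S]$. The observed blocks of $\Xi$ and of $G\Xi G=[\Omega,G]$ vanish.

By Lemma 5, the map $\Xi\mapsto[G\Xi G]_{\mathcal O}$ is injective on matrices with this support when only the path edges have nonzero weights. It is therefore injective generically, and $\Xi=0$. A skew-symmetric matrix that commutes with a symmetric matrix of simple spectrum is zero, so $\Omega=0$.

Now let $v'$ be a hidden neighbor of $j'$ in $\mathcal M'$, and put $q=Qe_{v'}$. Differentiate in the weight of $j'v'$. The last term of (7) is $\pm e_j\odot q$, so $\Omega=0$. Hence $q$ is supported on the hidden neighbors of $j$.

Next, differentiate in the diagonal weight of $v'$. The last term is $qq^\top$, so again $\Omega=0$. Thus $qq^\top$ is supported on the diagonal and the true edges. The hidden neighbors of $j$ are nonadjacent, so $q$ is a signed coordinate vector.

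The hidden part of $\tilde Se_j$ is a combination of these vectors $q$. This proves the claim.

Apply Lemma 1(b) to the graph without $j$, and then reveal the hidden neighbors of $j$. Two of them lie on one path with probability $\lesssim rd_0^2/O$. With probability $o(1/O)$, two of them are adjacent or form a pair close to two edges. Thus $j$ fails to be good with probability $\lesssim r^{23}d_0^2/O$.

Since $H\le KO^2/d_0$, Markov's inequality shows that w.h.p. the set $\mathcal Z$ of hidden nodes that are not good satisfies
$$|\mathcal Z|\le r^{24}d_0O.$$
Whether a hidden node is good does not depend on its own edges to $\mathcal O$, and all but $o(O)$ observed nodes are good. Hence w.h.p. at least $d_0O/2$ good hidden nodes have a good observed neighbor. These nodes are identified.

Chernoff and union bounds give two further properties of the hidden subgraph, w.h.p.

- Every set $U$ with $|U|\le H/2$ has at least $\min\{d_0|U|/10,\,H/5\}$ neighbors.
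- For every nonempty $U$ with $|U|\le10r^{24}O$, at least two nodes outside $U$ have exactly one neighbor in $U$.

By the claim, all hidden neighbors of the set of good identified hidden nodes lie in $\mathcal Z$. Since $d_0\gg r^{24}$, the first property forces this set to have more than $H/2$ elements. The set $U$ of unidentified nodes also has all its hidden neighbors in $\mathcal Z$. Therefore $|U|\le10r^{24}O$.

Suppose that $U\ne\emptyset$, and choose $j\notin U$ with a unique neighbor $v\in U$. Since $\tilde S_{vj}\ne0$, some neighbor $v'$ of $j'$ has $q=Qe_{v'}$ supported in $U$. Differentiate in the weight of $j'v'$.

If $\Omega\neq0$, let $U'\subset U$ index its nonzero rows. Choose $i\notin U'\cup\{j\}$ with a unique neighbor $w\in U'$. Then
$$[\Omega,S]_{iw'}=-S_{iw}\Omega_{ww'}\ne0$$
for some $w'\in U'\setminus\{w\}$. The pair $iw'$ is not an edge and does not contain $j$, which contradicts (7).

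Thus $\Omega=0$, and (7) gives $q=\pm e_v$, contradicting $v\in U$. All nodes are therefore identified, and $Q$ is a signed permutation.

**Step 5: alignment of the networks.** The common diagonal has distinct entries. This forces $a$, $b$, and the permutation to be the same in all $K$ networks. The common weights on the connected graph $\mathcal F_0$ force the signs to agree. Hence $\mathcal M'$ is equivalent to $\mathcal M$. ∎

## Appendix E: Proof of Theorem 2

Consider the derivative of the data with respect to the filters and the weights of the edges with a hidden endpoint. By the implicit function theorem, it suffices to show that this derivative is surjective at generic parameters. For this, it suffices to find one point at which it is surjective.

Partition all of $\mathcal O$ into classes. The graph $\mathcal F_0$ contains two independent random graphs with parameters $r^4$ and $d_0-r^4$. By Lemma 1(a), the first contains a path system.

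Thin the second graph and $\mathcal F_1,\dots,\mathcal F_K$ independently, so that their parameters satisfy $\rho_0/K+\rho_1=1+\varepsilon/2$. Discard the edges that belong to more than one of these graphs, and those with an endpoint within path distance $\ell$ of an observed node.

These edges are independent of the path system, so the estimates of Lemma 1 now give lower bounds as well. W.h.p., any two paths are joined by $(\rho_0+o(1))r^2$ remaining edges of $\mathcal F_0$ and $(\rho_1+o(1))r^2$ of each other $\mathcal F_k$, with no three pairwise close. For each pair of paths, we can therefore select $K$ disjoint sets of $(r+1)^2$ edges, the $k$-th of which lies in network $k$.

Give the diagonal, the path edges, and the filters generic values, and set all other weights to zero. At this point, a filter variation affects only the diagonal blocks of its own covariance. An edge between two paths affects only the blocks between those paths.

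For the diagonal blocks, consider the functions $G_{jj'}$ with $j\le j'$ observed on one path. As the path weights tend to zero, they degenerate after rescaling to $1/\pi_{[j,j']}$. Two of these intervals differ in at most $\ell$ elements only if both are singletons, and the functions of singletons are independent. By Lemma 4, all these functions are independent. Since
$$[g(S)]_{jj'}=\sum_{\text{poles}}\operatorname{Res}\,g(z)\,G_{jj'}(z),$$
the filter variations produce arbitrary symmetric diagonal blocks.

For the off-diagonal blocks, the derivatives (4) of the selected edges are algebraically independent. Each network has at least as many selected edges as its block has entries. Matching each entry with a selected edge of its own network exhibits a nonzero maximal minor. These derivatives therefore span all $K$ blocks, and the full derivative is surjective. ∎
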